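\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ropt}{r_{\mathsf{opt}}}
\newcommand{\rinv}{r_{\mathsf{inv}}}
\newcommand{\qopt}{q^{\mathsf{OPT}}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MNL-Bandit with Knapsacks: a short proof of a corrected regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with finite stocks of $N$ products offers constrained assortments to $T$ customers, who choose according to an unknown multinomial logit (MNL) model. Aznag, Goyal and Perivier state an instance-dependent regret bound for this problem and deduce the rate $\tO(N+\sqrt{NT})$. We show that their bound, as printed, holds for no policy, and that their algorithm can have linear regret. We then prove a corrected bound for a repaired algorithm. The proof is self-contained and consists of a change of variables, one supermartingale, one harmonic sum and a deterministic count. It gives regret $\tO(N+\sqrt{NT})$ under arbitrary constraints when the stocks are of comparable size, however small. It gives the same rate for arbitrary stocks when subsets of feasible assortments are feasible.
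\end{abstract}

\section{Introduction}

A seller who learns demand from her own sales pays for the information twice when stock is limited: an experiment uses a customer, and it may also use a unit that cannot be replaced. Substitution adds a further difficulty, because the rate at which one product sells depends on everything displayed beside it. We show that under the MNL model these effects can be controlled by a single estimate, proved for one product at a time.

Formally, there are $N$ products and $T$ periods. Product $i$ has price $r_i\ge0$ and a stock of $q_iT$ units. In each period the seller displays a set $S$ from a family $\cS$ of subsets of $[N]$. The customer picks $i\in S\cup\{0\}$ with probability
\[
\pi(i,S)=\frac{v_i}{1+V(S)},\qquad V(S)=\sum_{j\in S}v_j,\qquad v_0=1,
\]
where $0$ stands for no purchase. The utilities $v\in[0,1]^N$ are unknown. Regret is measured against $T\ropt$, where $\ropt$ is the value of the fluid relaxation.

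The main theorem of \citet{AGP}, henceforth AGP, asserts that their algorithm MNLwK-UCB satisfies
\begin{equation}\label{eq:printed}
\Reg=\tO\Big(Nr_{\max}+\big(\rinv+\|v\|_2\,\ropt+\|v\circ r\|_2\big)\sqrt T\Big).
\end{equation}
Here $v\circ r=(v_ir_i)_i$, the inventory cost $\rinv$ is defined in Section~\ref{sec:prelim}, and $\tO$ hides only numerical constants and polylogarithmic factors in $N$ and $T$.

\subsection{Our contributions}

\noindent\textbf{The statement has to be corrected.}
We do not prove \eqref{eq:printed} verbatim, because it is false. No policy satisfies it when the utilities are small, and none satisfies it when a scarce product must be displayed with a valuable one (Proposition~\ref{prop:false}). Separately, MNLwK-UCB has linear regret on an instance with two products (Proposition~\ref{prop:linear}).

\medskip\noindent\textbf{The corrected theorem.}
Call product $i$ \emph{removable} if $S\in\cS$ implies $S\setminus\{i\}\in\cS$. Let $q_*$ be the least $q_i$ among the products that are not removable. If all products are removable, as with cardinality and matroid constraints, we call $\cS$ \emph{downward closed} and set $q_*=\infty$. For every instance, our algorithm satisfies
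\begin{equation}\label{eq:ours}
\Reg=\tO\Big(Nr_{\max}+\big(\ropt/\sqrt{q_*}+\sqrt N\,\ropt+\|r\|_2\big)\sqrt T\Big).
\end{equation}
This is \eqref{eq:printed} with two changes, one for each counterexample: $v$ is replaced by its upper bound $(1,\dots,1)$, and $\rinv$ is replaced by $\ropt/\sqrt{q_*}$. Neither change suffices without the other.

The theorem recovers the rates that AGP announce in both of their growth regimes (Table~\ref{tab}). In these regimes it also gives \eqref{eq:printed} itself whenever $1/v_{\min}=\tO(1)$. We do not need their assumption that the stocks are at least polylogarithmic.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l||l|l}
Inventory & Family $\cS$ & Stated by AGP & Proved here\\\hline
$1/q_{\min}=\tO(1)$ & any & $N+\sqrt{NT}$ & $N+\sqrt{NT}$\\
all $q_i=\Theta(T^{-\alpha})$ & any & $N+NT^{\frac{1-\alpha}2}+\sqrt{NT}$ & $N+\min\{NT^{\frac{1-\alpha}2},\sqrt{NT}\}$\\
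any & downward closed & $N+\sqrt{NT}$ & $N+\sqrt{NT}$\\
any & any & $N+\sqrt{NT}$ (false) & $N+\sqrt{NT}+\sqrt{T/q_*}$
\end{tabular}
\caption{Regret up to logarithmic factors, for $r_{\max}=1$.}\label{tab}
\end{table}

\noindent\textbf{Why the proof is short.}
Our algorithm plans the sales of each product per \emph{epoch}, that is, per run of customers ending in a no-purchase. Planned sales are then linear in the utilities. We estimate $v_i$ by comparing the sales of $i$ with the sum of the \emph{probabilities} with which it was offered. One supermartingale therefore covers the seller's randomization, the customers' choices and the confidence intervals. It shows that each product's sales stay close to its plan for as long as it is in stock. The regret bound follows by adding up the constraints of the plans.

In particular, we never show that the stock lasts until time $T$. This removes AGP's shrunken capacities and their analysis of a fictitious algorithm with unlimited stock. We also need no three-way noise decomposition, no Lipschitz estimate for $\pi$, and no concentration bound for epoch lengths. The only probabilistic tool we import is Ville's maximal inequality.

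\subsection{Related work}

\noindent\textbf{Dynamic assortment optimization.}
Epochs, and the geometric law of the sales within an epoch, are due to \citet{AAGZ}. They obtain regret $\tO(N+\sqrt{NT})$ without inventory, and \citet{CW} prove the lower bound $\Omega(\sqrt{NT})$. \citet{CSL} add resource constraints. They give an efficient $\tO(T^{2/3})$ policy, and an $\tO(\sqrt T)$ policy that is not known to be efficient. Both bounds depend polynomially on $N$, on the assortment size $K$ and on $1/v_{\min}$. \citet{MWZ} combine confidence bounds with a primal-dual method. AGP report the bound in its preprint version as $\tO(\sqrt{NT}+NK^{5/2})$, for cardinality constraints and linearly growing stocks. The closest work to ours is AGP, from which we take the model and the scheme of solving an optimistic fluid program before each epoch.

\medskip\noindent\textbf{Known utilities.}
\citet{CLWZ} write the fluid problem in terms of the marginal probabilities of offering each product. They observe that holding a sampled assortment for a whole epoch realizes this program. Our planning problem is theirs with $v$ ranging over a confidence box. Its linearization is the substitution of \citet{CC}, which also underlies the linear programs of \citet{GRS} and \citet{DGT}. For known utilities, \citet{LWZ} recently obtained constant regret against the optimal online policy.

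\medskip\noindent\textbf{Budgeted bandits.}
\citet{BKS} introduced bandits with knapsacks, where a loss inversely proportional to the square root of the budget is standard. Optimizing a fluid program over a confidence set comes from \citet{AD}. Summing confidence widths is the usual way to analyze such algorithms; \citet{SS} make it into a general reduction and apply it to MNL-bandits. Our supermartingale is of the type used by \citet{Freedman}.

\section{Dynamic assortment policy}

\subsection{Preliminaries}\label{sec:prelim}

\noindent\textbf{The model.}
As in AGP, $v_i\le1$ and $q_i\le1$ for all $i$. The stocks $q_iT$ are positive integers. A sold-out product cannot be displayed. The seller may always display nothing, so $\emptyset\in\cS$. We set $\pi(i,S)=0$ for products $i\notin S$.

\medskip\noindent\textbf{Benchmark.}
The fluid value is
\[
\ropt=\max_y\Big\{\sum_{i}r_i\sum_{S}y(S)\pi(i,S)\ :\ \sum_Sy(S)\pi(i,S)\le q_i\ \text{ for all } i\in[N]\Big\},
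\]
where $y$ ranges over the distributions on $\cS$. Note that $\ropt\le r_{\max}$. Fix an optimal $y$, and put
\[
\qopt_i=\sum_Sy(S)\pi(i,S),\qquad \rinv=\sum_i r_i\,\qopt_i/\sqrt{q_i}.
\]

\noindent\textbf{Objective.}
If a policy sells $N_i$ units of product $i$ in total, then $\Reg=T\ropt-\E\sum_ir_iN_i$.

\subsection{Our algorithm}

Let $\cP$ be the convex hull of the indicator vectors of the sets in $\cS$. Suppose that we draw a set with marginals $p\in\cP$ and display it until a no-purchase occurs. If the utilities were $w$, we would sell on average $w_ip_i$ units of product $i$, in $1+\ip wp$ periods on average. For a box $\cC\subseteq[0,1]^N$ of candidate utilities, this suggests the program
\[
\mathrm{Plan}(\cC):\qquad
\max_{w\in\cC,\ p\in\cP}\ \frac{\sum_ir_iw_ip_i}{1+\ip wp}
\quad\text{subject to}\quad w_ip_i\le q_i\big(1+\ip wp\big)\ \text{ for all } i .
\]

\begin{lemma}[Optimism]\label{lem:opt}
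If $v\in\cC$, then the value of $\mathrm{Plan}(\cC)$ is at least $\ropt$.
\end{lemma}

\begin{proof}
Let $z(S)=h\,y(S)/(1+V(S))$, with $h>0$ chosen so that $z$ is a distribution, and let $p$ be its vector of marginals. Then $1+\ip vp=\sum_Sz(S)(1+V(S))=h$ and $v_ip_i=h\,\qopt_i$. So $(v,p)$ is feasible and has objective value $\ropt$.
\end{proof}

Write $N_i(\ell)$ for the sales of product $i$ in the first $\ell$ epochs. Write $P_i(\ell)=p_{i,1}+\dots+p_{i,\ell}$, where $p_\ell$ is the vector of marginals used in epoch $\ell$. Put
\[
\Lambda=1+\log\big(N(T+1)^2\big)\ge2,\qquad \beta(a)=5\Lambda\sqrt{a+1}.
\]

\noindent\textbf{Algorithm 1.} For $\ell=1,2,\dots$, while periods remain:
\begin{enumerate}
\item Let $\cC_\ell$ be the set of $w\in[0,1]^N$ such that, for every product $i$ still in stock,
\[
|N_i(\ell-1)-w_iP_i(\ell-1)|\le\beta\big(N_i(\ell-1)\big).
\]
\item Let $(w_\ell,p_\ell)$ solve $\mathrm{Plan}(\cC_\ell)$. If $\cC_\ell$ is empty, take $w_\ell=p_\ell=0$.
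\item Draw $S_\ell\in\cS$ with marginals $p_\ell$. Show each customer the products of $S_\ell$ that are in stock, until a no-purchase occurs or time runs out. If the set to be shown is not in $\cS$, \emph{halt}: display nothing for the rest of the horizon.
\end{enumerate}

The algorithm is feasible by construction. It can halt only after a non-removable product has sold out. A sold-out product remains in the plans, although it is no longer displayed.

\begin{theorem}\label{thm:main}
For every instance, Algorithm~1 satisfies
\begin{align}
\Reg&\le\ropt+6\Lambda^2\Big(\sum_{i}(r_i+\ropt)\sqrt{1+\E N_i}+\ropt\sqrt{2T/q_*}\Big)\label{eq:fine}\\
&\le13\Lambda^2Nr_{\max}+9\Lambda^2\big(\ropt/\sqrt{q_*}+\sqrt N\,\ropt+\|r\|_2\big)\sqrt T.\label{eq:coarse}
\end{align}
\end{theorem}

\subsection{On the cost of finite inventory}

We first derive the consequences announced in the introduction. The hypothesis below covers the first three rows of Table~\ref{tab}.

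\begin{corollary}\label{cor}
Suppose that $\cS$ is downward closed or that $q_{\max}/q_{\min}=\tO(1)$. Then Algorithm~1 satisfies
\[
\Reg=\tO\Big(r_{\max}\big(N+\min\{\sqrt{NT},\,N\sqrt{q_{\max}T}\}\big)\Big).
\]
If moreover $1/v_{\min}=\tO(1)$, then it satisfies \eqref{eq:printed}.
\end{corollary}

\begin{proof}
Since $\rinv\ge\ropt/\sqrt{q_{\max}}$, either hypothesis gives $\ropt/\sqrt{q_*}=\tO(\rinv)$. Any $x$ with $0\le x\le q$ and $\sum_ix_i\le1$ has $\sum_i\sqrt{x_i}\le\min\{\sqrt N,N\sqrt{q_{\max}}\}$. Apply this to $x_i=\E N_i/T$ in \eqref{eq:fine}, and to $x=\qopt$ in $\rinv\le r_{\max}\sum_i(\qopt_i)^{1/2}$. This proves the first claim. The second follows from \eqref{eq:coarse}, because $\sqrt N\le\|v\|_2/v_{\min}$ and $\|r\|_2\le\|v\circ r\|_2/v_{\min}$.
\end{proof}

The next two propositions explain why both the bound and the algorithm had to change. For large $T$, their instances satisfy all the assumptions of AGP. They are proved in the appendix and are not used in the proof of Theorem~\ref{thm:main}.

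\begin{proposition}\label{prop:false}
No policy satisfies \eqref{eq:printed}. More precisely, for every policy and arbitrarily large $T$:
\begin{enumerate}
\item[(a)] There is an instance with a cardinality constraint, $q=(1,\dots,1)$ and $T=N^2$, on which the right side of \eqref{eq:printed} is $\tO(N)$ and the regret is $\Omega(N^{3/2})$.
\item[(b)] There is an instance with $N=2$ and one totally unimodular constraint, on which the right side of \eqref{eq:printed} is $\tO(\sqrt T)$ and the regret is at least $\frac16\ropt\sqrt{T/q_*}=\Omega(T^{3/4})$. This holds even if $v$ is known.
\end{enumerate}
\end{proposition}

Thus the terms $\sqrt{NT}$ and $\sqrt{T/q_*}$ are both necessary in the worst case. We do not claim that \eqref{eq:ours} is optimal on each individual instance.

\begin{proposition}\label{prop:linear}
There are fixed $v,q,r$ with $N=2$, and a cardinality constraint, for which MNLwK-UCB has regret at least $T/28-O(\log T)$.
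\end{proposition}

\subsection{Time complexity of Algorithm 1}

Let $\cC=\prod_i[\underline w_i,\overline w_i]$. The substitution $x_0=1/(1+\ip wp)$, $u=x_0p$, $x_i=w_iu_i$ turns $\mathrm{Plan}(\cC)$ into a linear program in $2N+1$ nonnegative variables:
\[
\max\Big\{\sum_{i=1}^N r_ix_i\ :\ x_0+\sum_{i=1}^Nx_i=1,\quad x_i\le q_i,\quad \underline w_iu_i\le x_i\le\overline w_iu_i,\quad u\in x_0\cP\Big\}.
\]
A feasible point has $x_i\le u_i\le x_0$, hence $x_0>0$. We recover $p=u/x_0$ and $w_i=x_i/u_i$, taking $w_i=\underline w_i$ when $u_i=0$. If $\cS$ is described by a totally unimodular matrix $A$ and an integral right side $b$, the last constraint reads $Au\le x_0b$ and $0\le u_i\le x_0$.

In general, suppose that linear functions can be maximized over $\cS$ in polynomial time. By the equivalence of optimization and separation \citep{GLS}, we can then solve the program and write $p$ as a mixture of at most $N+1$ assortments in polynomial time. This is done at most $T$ times.

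AGP's computational assumption is that the fluid program is tractable for every choice function $\tilde\pi$. It implies ours. To maximize $c(S)=\sum_{i\in S}c_i$, take $r=q=(1,\dots,1)$ and $\tilde\pi(i,S)=\max\{c(S),0\}/(|S|\,\|c\|_1)$ for $i\in S$.

\section{Regret analysis}

This section contains the whole proof of Theorem~\ref{thm:main}. Let $L\le T$ be the number of epochs begun, so that $N_i=N_i(L)$. Let $L_i$ be the last epoch begun with product $i$ in stock. If $i$ never sells out, then $L_i=L$.

\subsection{High probability confidence bounds}

We use the inequality of \citet{Ville}: a nonnegative supermartingale that starts at $1$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$.

\begin{lemma}\label{lem:conf}
There is an event $\cA$ of probability at least $1-1/T$ on which
\begin{enumerate}
\item[(i)] $v\in\cC_\ell$ for every $\ell\le L$;
\item[(ii)] $|N_i-v_iP_i(L_i)|\le\beta(N_i)+1$ for every $i$.
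\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$. A customer who sees $i$ and picks from $\{i,0\}$ picks $i$ with probability $v_i/(1+v_i)$, whatever the past and the rest of the display. Regard these picks as coin tosses. For $\ell\le L_i$ with $i\in S_\ell$, let $n_\ell$ count the outcomes $i$ in epoch $\ell$ before the first outcome $0$. If the tosses are cut short by a stock-out, a halt or the horizon, complete them with independent auxiliary coins. Then $n_\ell$ is geometric, with generating function $\theta\mapsto1/(1+v_i-v_i\theta)$. Put $n_\ell=0$ if $i\notin S_\ell$, and let $D_i(\ell)=n_1+\dots+n_\ell$. Only in epoch $L_i$ can the tosses be cut short, so
\begin{equation}\label{eq:sandwich}
D_i(\ell)=N_i(\ell)\ \text{ for }\ell<L_i,\qquad D_i(L_i-1)\le N_i\le D_i(L_i).
\end{equation}

For $|\mu|\le1/4$, take $\theta=1+\mu/(1+\mu v_i)>0$. The generating function at $\theta$ equals $1+\mu v_i$, and
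\[
\log\theta\ge1-\frac1\theta=\frac{\mu}{1+(1+v_i)\mu}\ge\mu-4\mu^2 .
\]
The history $\mathcal F_{\ell-1}$ before epoch $\ell$ determines whether $\ell\le L_i$. In that case it also determines $p_{i,\ell}$, and averaging over $S_\ell$ and the tosses gives
\[
\E\big[e^{(\mu-4\mu^2)n_\ell}\,\big|\,\mathcal F_{\ell-1}\big]
\le\E\big[\theta^{n_\ell}\,\big|\,\mathcal F_{\ell-1}\big]
=1+\mu v_ip_{i,\ell}\le e^{\mu v_ip_{i,\ell}}.
\]
Hence $\exp\big((\mu-4\mu^2)D_i(\ell)-\mu v_iP_i(\ell)\big)$, stopped at $L_i$, is a supermartingale. Apply Ville's inequality for all $i\in[N]$ and all $\mu=\pm1/(4k)$ with $k\in[T]$. Outside an event of probability at most $2NTe^{-\Lambda}\le1/T$,
\begin{equation}\label{eq:conc}
|D_i(\ell)-v_iP_i(\ell)|\le D_i(\ell)/k+4k\Lambda
\qquad\text{for all } i\in[N],\ \ell\le L_i,\ k\in[T].
\end{equation}
Let $\cA$ be the event \eqref{eq:conc}.

For $0\le a\le T$, the integer $k=\lfloor\sqrt{a+1}\rfloor$ lies in $[T]$ and satisfies
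\[
a/k+4k\Lambda\le(2+4\Lambda)\sqrt{a+1}\le\beta(a).
\]
Taking $a=N_i(\ell)$ for $\ell<L_i$ proves (i). Taking $a=N_i$, and using \eqref{eq:sandwich} together with \eqref{eq:conc} at $L_i$ and at $L_i-1$, we get
\[
(1-\tfrac1k)N_i-4k\Lambda\ \le\ v_iP_i(L_i)\ \le\ 1+v_iP_i(L_i-1)\ \le\ 1+(1+\tfrac1k)N_i+4k\Lambda .
\]
This proves (ii).
\end{proof}

\subsection{Tracking the inventory consumption}

\begin{lemma}[Sales follow the plan]\label{lem:track}
On $\cA$, every product $i$ satisfies
\[
\Big|N_i-\sum_{\ell\le L_i}w_{i,\ell}\,p_{i,\ell}\Big|\le\Delta_i,
\qquad\text{where }\Delta_i=6\Lambda^2\sqrt{N_i+1}.
\]
\end{lemma}

\begin{proof}
Let $b=\beta(N_i)+1$ and $\ell\le L_i$. Both $w_\ell$ and $v$ lie in $\cC_\ell$, so $|w_{i,\ell}-v_i|\,P_i(\ell-1)\le2\beta(N_i)$. Since $|w_{i,\ell}-v_i|\le1$ and $p_{i,\ell}\le1$, it follows that $|w_{i,\ell}-v_i|\,(1+P_i(\ell))\le2b$. Therefore
\[
\sum_{\ell\le L_i}|w_{i,\ell}-v_i|\,p_{i,\ell}
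\le2b\sum_{\ell\le L_i}\frac{P_i(\ell)-P_i(\ell-1)}{1+P_i(\ell)}
\le2b\int_0^T\frac{dx}{1+x}=2b\log(T+1).
\]
Adding Lemma~\ref{lem:conf}(ii), the total error is at most $b\,(1+2\log(T+1))\le b\Lambda\le\Delta_i$.
\end{proof}

\subsection{Bounding the expected reward}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\cA$. Define the planned sales and the planned time by
\[
X_i=\sum_{\ell\le L}w_{i,\ell}\,p_{i,\ell},\qquad
H=\sum_{\ell\le L}\big(1+\ip{w_\ell}{p_\ell}\big)=L+\sum_iX_i .
\]
Each plan is feasible and, by Lemma~\ref{lem:opt}, has value at least $\ropt$. Summing over the epochs gives
\begin{equation}\label{eq:plan}
X_i\le q_iH\ \text{ for all } i,\qquad \sum_ir_iX_i\ge\ropt H .
\end{equation}
By Lemma~\ref{lem:track}, $X_i\ge N_i-\Delta_i$ for every $i$, and $X_i\le N_i+\Delta_i$ if $i$ does not sell out.

\smallskip\noindent\emph{The revenue is close to $\ropt\min\{H,T\}$.}
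Let $\gamma=\min\{1,T/H\}$. If $i$ sells out, then $\gamma X_i\le q_iT=N_i$ by \eqref{eq:plan}. Thus $\gamma X_i\le N_i+\Delta_i$ for every $i$, and
\begin{equation}\label{eq:rev}
\sum_ir_i(N_i+\Delta_i)\ge\gamma\,\ropt H=\ropt\min\{H,T\}.
\end{equation}

\noindent\emph{The planned time is not much less than $T$.}
If the algorithm does not halt, every period is a sale or ends an epoch. Hence
\[
T\le L+\sum_iN_i\le H+\sum_i\Delta_i .
\]
If it halts, some non-removable product $j$ has sold out. Then $q_jH\ge X_j\ge q_jT-\Delta_j$. Since $N_j=q_jT\ge1$ and $q_j\ge q_*$, this gives
\[
T-H\le\Delta_j/q_j\le6\Lambda^2\sqrt{2T/q_*}.
\]

Combining either case with \eqref{eq:rev}, we obtain on $\cA$
\[
T\ropt-\sum_ir_iN_i\le\sum_i(r_i+\ropt)\Delta_i+6\Lambda^2\ropt\sqrt{2T/q_*}.
\]
The complement of $\cA$ contributes at most $T\ropt\cdot\frac1T=\ropt$ to the regret. Taking expectations and applying Jensen's inequality proves \eqref{eq:fine}.

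Finally, $\sum_i\E N_i\le T$, so $\sqrt{1+a}\le1+\sqrt a$ and the Cauchy--Schwarz inequality give
\[
\sum_i(r_i+\ropt)\sqrt{1+\E N_i}\le2Nr_{\max}+\big(\|r\|_2+\sqrt N\,\ropt\big)\sqrt T .
\]
This proves \eqref{eq:coarse}.
\end{proof}

\appendix
\section{Counterexamples to the printed statement}

\begin{proof}[Proof of Proposition~\ref{prop:false}(a)]
We use Theorem~1 of \citet{CW}, with the instances specified in their Section~2. Let $K\le N/4$ and $\cS=\{S:|S|\le K\}$, let all prices equal $1$, and let inventory be unlimited. Then for every policy there is a $v\in[\frac1K,\frac3{2K}]^N$ on which the regret is at least $c\min\{\sqrt{NT},T\}$, where $c>0$ is an absolute constant.

Take $K\ge2$, $N=4K$, $T=N^2$ and $q=(1,\dots,1)$. Inventory is then irrelevant and $\ropt$ is the revenue of the best assortment, so the regret is at least $cN^{3/2}$. On the other hand, $\rinv=\ropt\le1$ and $\|v\circ r\|_2=\|v\|_2\le6/\sqrt N$. The right side of \eqref{eq:printed} is therefore $\tO(N)$.
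\end{proof}

The extra factor $v_i$ in \eqref{eq:printed} enters where AGP bound the sum of $N_i(\ell)^{-1/2}$, over the epochs that offer $i$, by $2\sqrt{N_i}$. That step needs a sale in each such epoch, whereas an epoch yields only $v_i$ sales on average.

\begin{proof}[Proof of Proposition~\ref{prop:false}(b)]
Let $T\ge9$ be a perfect square and $\delta=T^{-1/2}$. Take
\[
\cS=\{\emptyset,\{2\},\{1,2\}\},\qquad r=(1,0),\qquad q=(1,\delta),\qquad v=\Big(1,\frac{2\delta}{1-\delta}\Big).
\]
The family $\cS$ is given by the constraint $x_1-x_2\le0$, and $q_*=\delta$. We have $\pi(2,\{1,2\})=\delta$ and $\rinv=\ropt=\pi(1,\{1,2\})=(1-\delta)/2$. So the right side of \eqref{eq:printed} is $\tO(\sqrt T)$.

Suppose a policy displays $\{1,2\}$ in $\tau$ periods and sells $Y$ units of product $2$ in those periods. Its expected revenue is $\ropt\,\E\tau$, and $\E Y=\delta\,\E\tau$. Draw in advance the choice each customer would make from $\{1,2\}$, and let $Z\sim\mathrm{Bin}(T,\delta)$ count those who would pick product $2$. Then $Y\le\min\{Z,\delta T\}$, so
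\[
\Reg\ge\frac{\ropt}{\delta}\,\E(\delta T-Z)^+=\frac{\ropt}{2\delta}\,\E|Z-\delta T| .
\]
The variance of $Z$ is $\sigma^2\ge\frac23\delta T\ge\frac23$, and its fourth central moment is at most $3\sigma^4+\sigma^2\le\frac92\sigma^4$. H\"older's inequality gives
\[
\E|Z-\delta T|\ge\frac{\sigma^3}{(\frac92\sigma^4)^{1/2}}\ge\frac{\sqrt{\delta T}}3 .
\]
Hence $\Reg\ge\frac16\ropt\sqrt{T/\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $T$ be a multiple of $6$, and take
\[
\cS=\{\emptyset,\{1\},\{2\}\},\qquad v=(\tfrac12,1),\qquad r=(3,1),\qquad q=(\tfrac16,1).
\]
The fluid optimum puts weight $\frac12$ on each singleton, and $\ropt=\frac34$.

In epoch $\ell$, MNLwK-UCB draws a set from a distribution $y_\ell$ and holds it until a no-purchase. The distribution obeys the capacity constraints with $\pi$ replaced by an upper confidence bound. When that bound is valid, $\pi(1,\{1\})=\frac13$ forces $y_\ell(\{1\})\le\frac12$. The underlying confidence intervals are those of \citet{AAGZ}, which fail in epoch $\ell$ with probability $O(1/\ell)$.

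Consider the revenue of a complete epoch minus $\frac57$ times its length. For the sets $\{1\}$, $\{2\}$ and $\emptyset$, its mean is respectively
\[
\tfrac32-\tfrac57\cdot\tfrac32=\tfrac37,\qquad 1-\tfrac57\cdot2=-\tfrac37,\qquad -\tfrac57 .
\]
Given the past, its mean is therefore at most $0$ when the confidence bounds are valid, and at most $\frac37$ otherwise.

Let the last epoch run to completion. This adds at most $2$ periods in expectation and does not lower the revenue. Summing over the epochs begun, the expected revenue is at most $\frac57(T+2)+O(\log T)$. The claim follows because $\frac34-\frac57=\frac1{28}$.
\end{proof}

The cause is a length bias. A set drawn with probability $y(S)$ and held for an epoch occupies a share of time proportional to $y(S)(1+V(S))$. AGP's randomization error is therefore not centered. The program $\mathrm{Plan}(\cC)$ accounts for this bias through the term $1+\ip wp$.

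\end{document}
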